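# How Sparse Can a Regular Pooling Graph Be? Threshold and Graded Tests at Constant Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the pools of a regular pooling graph must be when every pool is examined by the same threshold test. The states of $n$ objects are i.i.d. Bernoulli variables with a fixed probability $p$. Each object lies in $l$ pools and each pool contains $r>l$ objects. The main contribution is a converse theorem for every such graph and every threshold: the bit error probability is at least $e^{-C\sqrt r}$, and exact recovery requires $r=\Omega(\ln^2 n)$. A direct theorem attains this order whenever the number $R$ of tests per object exceeds an explicit $R_1(p)$, which tends to $0$ with $p$. At these rates, random regular graphs succeed with pools of size $(1+\epsilon)2\pi p(1-p)R^{-2}\ln^2 n$, provided that the pool size divides $n$. The constant is optimal among graphs in which each edge lies on $o(r^{3/2})$ cycles of length four. Analogous results hold for graded tests with finitely many cut points near the mean pool weight. The converse rests on a new lower bound for the part of the Boolean cube missed by a family of hyperplanes.

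## I. Introduction

Group testing goes back to Dorfman [1], who observed that mixing blood samples can reduce the cost of screening a population. In a non-adaptive scheme all pools are fixed in advance, so the scheme is described by a bipartite graph between objects and pools.

Wadayama [2] proposed to analyze such schemes in the manner of low-density parity-check codes. In that model each object is positive with a fixed probability $p$, the pooling graph is $(l,r,n)$-regular, and one symmetric test function is applied to every pool. Besides the logical OR, tests with several grades of positivity were suggested. The direct theorem for the OR function was later withdrawn [3], and Aldridge [4] proved that OR tests cannot improve on individual testing in this regime. The obstruction is local. An object is *disguised* if changing its state changes no test result, and a disguised object can only be guessed.

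Threshold tests [5] and graded, or semi-quantitative, tests [6] remain informative on large pools. Their probabilistic theory has recently advanced, mainly for a sublinear number of positives. Van der Hofstad, Müller and Riddlesden [7] analyzed a random design with a fixed threshold, and Coja-Oghlan et al. [8] gave an efficient algorithm. Tran, McMorrow and Scarlett [9] proved a converse for fixed thresholds and nearly regular designs with restricted overlaps. For constant $p$, it is shown in [7] that a fixed threshold $t\ge2$ needs order $n\log n$ tests when the pools have bounded size and each object lies in at most $\log^4 n$ of them.

Both [7] and [9] identify the same obstacle to more general converses. For OR tests, the FKG inequality bounds the probability of being disguised from below. For threshold tests, the relevant events are not monotone.

The present work starts from a question left by the failure of the fixed-degree theorem. *If we keep the regular graph and the single test function of [2], how fast must the degrees grow for exact recovery with fewer tests than objects?*

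We prove that $r=\Omega(\ln^2 n)$ is necessary for every threshold test on every regular graph with $l<r$, however its pools overlap. For $l/r\to R>R_1(p)$ and $r$ dividing $n$, random regular graphs with the median threshold succeed just above
$$
r^*=\frac{2\pi p(1-p)}{R^2}\,\ln^2 n .
$$
No threshold improves this constant on graphs with $o(r^{3/2})$ four-cycles per edge. Equal pool sizes are essential: at the same rates, pools of size $O(\ln n)$ suffice if their sizes may vary by a small fixed percentage.

An object is disguised when the states of its neighbors avoid $l$ hyperplanes. By the theorem of Alon and Füredi [10], $l$ hyperplanes that do not cover the cube miss at least a fraction $2^{-l}$ of it. Here $l$ is of order $r$, and we need the much stronger bound $e^{-O(\sqrt r)}$. We obtain it by counting the runs of a random process that pushes a point off all the hyperplanes. The process was suggested by Bang's proof of the plank theorem [11], which was applied to covers of the cube in [12]. Counting runs backwards resembles Moser's argument [13].

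Section II describes the system. Sections III and IV prove the converse and direct theorems. Section V treats unequal pool sizes.

## II. Preliminaries

### A. Problem setting

Fix $p\in(0,1)$, and put $q=1-p$ and $\underline p=\min(p,q)$. The state vector $X=(X_1,\dots,X_n)$ has i.i.d. Bernoulli$(p)$ entries. For a vector $x$ and a set $S$, write $x(S)=\sum_{i\in S}x_i$. The binary entropy function in bits is $h$, the indicator function is $\mathbb I$, and $u_+=\max(u,0)$. Implied constants depend only on parameters declared fixed.

An *$(l,r,n)$-regular pooling graph* $G$ consists of $ln/r$ pools. Each pool is a set of $r$ distinct objects, and each object lies in $l$ pools.

**Definition 1 (Graded test).** Given integer cut points $1\le t_1<\dots<t_d\le r$, the result of a pool $P$ is the number of indices $k$ with $X(P)\ge t_k$. The case $d=1$ is a *threshold test*.

The same graded test is applied to all pools, and $F_G(X)$ denotes the vector of results. For an estimator $\Phi$, put $\hat X=\Phi(F_G(X))$ and
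$$
P_e=\Pr(\hat X\ne X),\qquad P_b=\frac1n\sum_{i=1}^n\Pr(\hat X_i\ne X_i).
$$
The probability that a pool reacts to a change of one given member is
$$
\beta=\sum_{k=1}^d\Pr\big(\mathrm{Bin}(r-1,p)=t_k-1\big).
$$

### B. Disguised objects

Let $D_i$ be the event that $X(P\setminus\{i\})\ne t_k-1$ for every pool $P\ni i$ and every $k$. This is the event that $i$ is disguised. The following reduction is standard; see [4], [14].

**Lemma 1.** If $\Pr(D_i)\ge\gamma$ for all $i$, then every estimator satisfies
$$
P_b\ge\underline p\gamma,\qquad 1-P_e\le\exp\big(-\underline p\gamma n/(lr)^2\big).
$$

(Proof) The event $D_i$ does not depend on $X_i$, and on $D_i$ neither do the results. Hence $\Pr(\hat X_i\neq X_i\mid D_i)\ge\underline p$.

Let $N(i)$ be the union of the pools containing $i$. It meets $N(i')$ for at most $(lr)^2$ objects $i'$. So there is a set $I$ of at least $n/(lr)^2$ objects whose sets $N(i)$ are disjoint. The events $D_i$, $i\in I$, are independent and are determined by the states outside $I$. Given these states and the results, the disguised members of $I$ are still i.i.d. Bernoulli$(p)$. Therefore $1-P_e\le\prod_{i\in I}(1-\underline p\Pr(D_i))$. ∎

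## III. Converse Part Analysis

We first study a problem on the cube. Let $S_1,\dots,S_L$ be sets of size $s$, with repetitions allowed, and let $\tau_1,\dots,\tau_L\in\{0,\dots,s\}$. Let $\mu$ be the Bernoulli$(p)$ product measure on $\{0,1\}^V$, where $V=\bigcup_jS_j$. We seek a lower bound on the measure of
$$
\mathcal U=\{y\in\{0,1\}^V: y(S_j)\ne\tau_j\text{ for all }j\}.
$$
The event $D_i$ has this form with $s=r-1$ and $L=dl$. Throughout the section, $\sigma=\sqrt s$ and $B=8/q$.

### A. Repair process

Fix a set $V_0\subset V$ of frozen coordinates, and put
$$
T_j=S_j\setminus V_0,\qquad \rho_{jk}=|T_j\cap T_k|/s\in[0,1].
$$

**Definition 2 (Repair process).** Start from $x\in\{0,1\}^V$. While there is an unfired index $j$ such that the current weight of $S_j$ is at least $\tau_j$, *fire* the least such $j$: choose a zero in $T_j$ uniformly at random and change it to one. If $T_j$ has no zero, the process aborts.

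Each index fires at most once, and weights never decrease. Suppose that the process ends at $y$ without aborting. Then $y(S_j)>\tau_j$ for the fired indices and $y(S_j)<\tau_j$ for the others. Thus $y\in\mathcal U$, and $y$ determines which indices fired. Define
$$
\Psi(y)=\prod_{j:\,y(S_j)>\tau_j}\psi_j(y),\qquad
\psi_j(y)=\frac{q\,y(T_j)}{p\,(|T_j|-y(T_j)+1)}.
$$
Call $x$ *$\Lambda$-repairable* if, with probability at least $1/2$, the process started at $x$ ends without aborting at a point $y$ with $\Psi(y)\le e^\Lambda$.

**Lemma 2.** $\mu(\mathcal U)\ge\frac12e^{-\Lambda}\,\mu(\{x: x\text{ is }\Lambda\text{-repairable}\})$.

(Proof) Fix $y\in\mathcal U$ and let $I=\{j:y(S_j)>\tau_j\}$. Consider a run ending at $y$, and let $v_j$ be the coordinate changed by $j\in I$. The list $(v_j)_{j\in I}$ determines the starting point, and hence the whole run. Since $v_j\in T_j$ and $y_{v_j}=1$, there are at most $\prod_{j\in I}y(T_j)$ such runs.

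Each starting point has measure $\mu(y)(q/p)^{|I|}$. When $j$ fires, $T_j$ has at least $|T_j|-y(T_j)+1$ zeros. So the process started from $\mu$ ends at $y$ with probability at most $\mu(y)\Psi(y)$. Summing over the $y\in\mathcal U$ with $\Psi(y)\le e^\Lambda$ proves the claim. ∎

Dropping the $+1$ in $\psi_j$ and using $\ln(1+u)\le u$ gives, for $0<y(T_j)<|T_j|$,
$$
\ln\psi_j(y)\le\frac{y(T_j)-p|T_j|}{p\,(|T_j|-y(T_j))}. \tag{1}
$$
At typical weights this is $O(1/\sigma)$, which is the cost per hyperplane that we want. The danger is an avalanche, in which overlapping sets drive each other to atypical weights. The next lemma gives a condition that controls it.

For $A\subset\{1,\dots,L\}$, put $b_k(A)=B\sum_{j\in A}\rho_{jk}+\ln(2L)$. We say that $A$ *confines* $x$ if
$$
x(S_k)+b_k(A)<\tau_k\quad\text{for all }k\notin A, \tag{2}
$$
$$
|T_k|-x(T_k)-b_k(A)\ge qs/4\quad\text{for all }k\in A. \tag{3}
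$$

**Lemma 3.** Suppose that $A$ confines $x$. With probability at least $1/2$, the process started at $x$ does not abort, fires only indices in $A$, and ends at a point $y$ with $y(T_k)\le x(T_k)+b_k(A)$ for all $k$.

(Proof) Let $N_k$ count the changes made in $T_k$, which are also all the changes made in $S_k$. Stop the process as soon as some $N_k$ exceeds $b_k(A)$. Until then, only indices in $A$ can fire, by (2). By (3), a firing of $j$ does not abort, and it increases $N_k$ with probability at most $4\rho_{jk}/q$.

Since $1+4(e-1)\rho_{jk}/q\le e^{B\rho_{jk}}$, the quantity $\exp(N_k-B\sum_{j\text{ fired}}\rho_{jk})$ is a supermartingale starting at $1$. It exceeds $2L$ if $N_k>b_k(A)$, so this event has probability at most $1/(2L)$. A union bound over $k$ completes the proof. ∎

### B. Lower bound for moderate overlaps

When the overlaps are moderate, we recover, up to $o(\sigma)$, the exponent that independent events would give.

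**Lemma 4.** Fix $p$ and $a$. Let $s\to\infty$ with $L\le as$ and $\max_k\sum_j|S_j\cap S_k|=o(s^{3/2})$. Then, with $W\sim\mathrm{Bin}(s,p)$,
$$
\ln\mu(\mathcal U)\ge-\sum_{j=1}^L\Pr(W=\tau_j)-o(\sigma).
$$

(Proof) Take $V_0=\emptyset$ and $A=\{1,\dots,L\}$. Then $b=\max_kb_k(A)=o(\sigma)$. By Hoeffding's inequality, a point $x$ drawn from $\mu$ satisfies $|x(S_j)-ps|\le\sigma\ln s$ for all $j$ with probability $1-o(1)$. For large $s$, such an $x$ is confined by $A$.

Let $y$ be an end point as in Lemma 3. For each fired $j$, inequality (1) gives
$$
\ln\psi_j(y)\le\frac{x(S_j)-ps}{pqs}+O\Big(\frac{b+\ln^2s}{s}\Big).
$$
Every $j$ with $x(S_j)>\tau_j$ fires, and no $j$ with $x(S_j)\le\tau_j-b$ does. Hence $\ln\Psi(y)\le g(x)+o(\sigma)$, where
$$
g(x)=\frac1{pqs}\sum_j\Big((x(S_j)-ps)\,\mathbb I[x(S_j)>\tau_j]+|x(S_j)-ps|\,\mathbb I[\tau_j-b<x(S_j)\le\tau_j]\Big).
$$

We now compute the mean of $g$. De Moivre's identity states that
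$$
\mathsf E\big[(W-ps)\,\mathbb I[W>\tau]\big]=p(s-\tau)\Pr(W=\tau).
$$
All point probabilities of $W$ are $O(1/\sigma)$, and $\operatorname{Var}W\le s$. By the Cauchy–Schwarz inequality, both $|\tau-ps|\Pr(W=\tau)$ and $\mathsf E[|W-ps|\,\mathbb I[\tau-b<W\le\tau]]$ are $o(\sigma)$, uniformly in $\tau$. It follows that
$$
\mathsf Eg=\sum_j\Pr(W=\tau_j)+o(\sigma).
$$

Minkowski's inequality gives $\mathsf Eg^2=O(s)$. For fixed $\epsilon>0$, Cantelli's inequality then shows that $\Pr(g\le\mathsf Eg+\epsilon\sigma)$ is bounded away from zero. So, for large $s$, the $(\mathsf Eg+2\epsilon\sigma)$-repairable points have measure bounded away from zero. Apply Lemma 2 and let $\epsilon\to0$. ∎

### C. Lower bound for arbitrary overlaps

The next lemma is the central step of the paper.

**Lemma 5.** Fix $p$ and $a\ge1$. There are $C$ and $s_0$ with the following property. Suppose that $s\ge s_0$ and $L\le as$, and that either all $\tau_j\ge ps-a\sigma$ or all $\tau_j\le ps+a\sigma$. Then $\mu(\mathcal U)\ge e^{-C\sigma}$.

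Disjoint sets with $\tau_j\approx ps$ show that the order $\sigma$ is optimal. Some condition on the $\tau_j$ is needed, since $s+1$ copies of one set with $\tau_j=0,\dots,s$ cover the cube.

The proof prevents avalanches by lowering the starting point on the sets that may fire. We use only a sparse random sample of these sets, as in Maurey's empirical method [15], so that there are only $e^{O(\sigma)}$ ways of lowering.

(Proof) Exchanging zeros and ones if necessary, assume that all $\tau_j\ge ps-a\sigma$. Let $s$ be large.

*Step 1: Lowered starting points.* For a set $K$ of indices, let $\deg_i(K)$ be the number of $j\in K$ with $i\in S_j$. Let $V_0$ consist of the coordinates that lie in $S_j$ for more than $ps/(16B)$ indices $j$. Counting incidences gives $|V_0|\le16BL/p=O(s)$.

Let $\xi_1,\dots,\xi_L$ be i.i.d. Bernoulli$(4B/\sigma)$ variables, and put $J=\{j:\xi_j=1\}$. Call $J$ *good* if $|J|\le8aB\sigma$ and $\deg_i(J)\le p\sigma/2$ for all $i\notin V_0$. The means of these counts are at most half of the stated bounds, and $|V|\le as^2$. By the Chernoff bound, $J$ is good with probability $1-o(1)$.

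Let $\zeta_i$, $i\in V$, be i.i.d. uniform on $[0,1]$ and independent of $J$. Define
$$
\theta_i^K=\begin{cases}s^{-1/4},&i\in V_0,\\ \min\{p,\;2\deg_i(K)/\sigma\},&i\notin V_0,\end{cases}
\qquad x_i^K=\mathbb I[\zeta_i<p-\theta_i^K],
$$
and write $x^0=x^\emptyset$.

Fix a good $J$ and $K\subset J$. Then $x^0(T_k)-x^K(T_k)$ is a sum of independent indicators with mean $2\sigma\sum_{j\in K}\rho_{jk}$. Any such sum $N$ satisfies $\mathsf Ee^{-N}\le e^{-\mathsf EN/2}$, and hence $\Pr(N<\mathsf EN/2-u)\le e^{-u}$. Take $u=8aB\sigma$ and a union bound over the at most $L2^{8aB\sigma}$ pairs $(k,K)$. We find that, with probability $1-o(1)$, the set $J$ is good and
$$
x^K(T_k)\le x^0(T_k)-\sigma\sum_{j\in K}\rho_{jk}+8aB\sigma\quad\text{for all }k\text{ and all }K\subset J. \tag{4}
$$

*Step 2: Choice of $A$ and $K$.* Put $c_0=8aB+1$ and
$$
Z_k(A)=\sum_{j\in A}\rho_{jk}(B-\sigma\xi_j).
$$
Start with $A=\emptyset$. While some $k\notin A$ satisfies
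$$
x^0(S_k)+Z_k(A)+c_0\sigma\ge\tau_k, \tag{5}
$$
add the least such $k$ to $A$. This procedure reads $\xi_k$ only after adding $k$. Let $A^*$ be the final set, and put $K^*=A^*\cap J$.

Since $\ln(2L)\le\sigma$, inequality (4) implies
$$
x^{K^*}(T_k)+b_k(A^*)\le x^0(T_k)+Z_k(A^*)+c_0\sigma . \tag{6}
$$
The same holds with $S_k$ in place of $T_k$, because $x^{K^*}$ and $x^0$ agree on $V_0$. By the stopping rule, the pair $(A^*,x^{K^*})$ therefore satisfies (2) whenever (4) holds.

*Step 3: A supermartingale.* Put
$$
M_k(A)=\sum_{j\in A}\rho_{jk}\Big(\frac B\sigma-\frac{\xi_j}2\Big)=\frac{Z_k(A)}\sigma+\frac12\sum_{j\in A}\rho_{jk}\xi_j. \tag{7}
$$
For $0\le\rho\le1$ we have $1-e^{-\rho/2}\ge\rho/4$, so $\mathsf Ee^{-\rho\xi_j/2}\le e^{-B\rho/\sigma}$. Thus, given $\zeta$, the quantity $e^{M_k(A)}$ is a supermartingale as $A$ grows. Let $M_k^*\ge0$ be the maximum of $M_k(A)$ over the procedure. Then
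$$
\Pr(M_k^*\ge u)\le e^{-u},\qquad \mathsf EM_k^*\le1,\qquad Z_k(A)\le\sigma M_k^*\text{ at all times}. \tag{8}
$$

*Step 4: Cost of the repair.* By (8) and Hoeffding's inequality, the following holds for all $k$ with probability $1-o(1)$: we have $M_k^*\le2\ln s$, and $x^0(S_k)$ and $x^0(T_k)$ exceed their means by at most $\sigma\ln s$. Assume this and (4).

If $|T_k|<s/2$, the mean of $x^0(S_k)$ is at most $ps-s^{3/4}/2$, so (5) never holds for $k$. Hence every $k\in A^*$ has $|T_k|\ge s/2$. For these $k$, inequality (6) gives
$$
|T_k|-x^{K^*}(T_k)-b_k(A^*)\ge q|T_k|-O(\sigma\ln s)\ge qs/4 .
$$
Thus $A^*$ confines $x^{K^*}$. By Lemma 3 together with (1), (6) and (8), the point $x^{K^*}$ is $\Lambda$-repairable for
$$
\Lambda=\frac4{pqs}\sum_{k=1}^L\Big(\big(x^0(T_k)-p|T_k|\big)_++\sigma M_k^*+c_0\sigma\Big).
$$
Each summand has unconditional mean $O(\sigma)$, so $\mathsf E\Lambda=O(\sigma)$.

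*Step 5: Size of the lowering.* Let $Q_k$ be the value of $\sum_{j\in A}\rho_{jk}\xi_j$ just before $k$ is added, and let $Q_k=0$ if $k$ is never added. By (5), (7) and $\tau_k\ge ps-a\sigma$,
$$
Q_k\le2\Big(M_k^*+a+c_0+\frac{(x^0(S_k)-ps)_+}{\sigma}\Big).
$$
Hence $\mathsf EQ_k=O(1)$. Moreover, $Q_k$ is a function of $\zeta$ and $(\xi_j)_{j\ne k}$, so it is independent of $\xi_k$. Charging each pair of indices to the one added later, we obtain
$$
\mathsf E\sum_{j,k\in K^*}\rho_{jk}\le\sum_k\mathsf E\big[\xi_k(1+2Q_k)\big]=O(L/\sigma)=O(\sigma).
$$
Since
$$
\|\theta^{K^*}\|_2^2\le\frac{|V_0|}\sigma+4\sum_{j,k\in K^*}\rho_{jk},
$$
we have $\mathsf E\|\theta^{K^*}\|_2^2=O(\sigma)$.

*Step 6: Return to $\mu$.* By Markov's inequality, there is a constant $C_1$ such that the following event has probability at least $1/2$: the set $J$ is good, $x^{K^*}$ is $C_1\sigma$-repairable, and $\|\theta^{K^*}\|_2^2\le C_1\sigma$. Fix a good $J$ for which the conditional probability is at least $1/2$.

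Let $\mathcal R$ be the set of $C_1\sigma$-repairable points. Since $K^*\subset J$, some deterministic $K\subset J$ satisfies
$$
\|\theta^K\|_2^2\le C_1\sigma,\qquad \nu(\mathcal R)\ge2^{-8aB\sigma-1},
$$
where $\nu$ is the law of $x^K$. This law is a product measure, and
$$
\sum_x\frac{\nu(x)^2}{\mu(x)}=\prod_i\Big(1+\frac{(\theta_i^K)^2}{pq}\Big)\le e^{C_1\sigma/(pq)}.
$$
The Cauchy–Schwarz inequality gives $\mu(\mathcal R)\ge\nu(\mathcal R)^2e^{-C_1\sigma/(pq)}\ge e^{-O(\sigma)}$. Lemma 2 completes the proof. ∎

### D. Lower bounds on error probability

**Theorem 1 (Lower bound: every regular graph).** Fix $p$, $d$ and $a\ge1$. There are $C$ and $r_0$ with the following property. Let $G$ be an $(l,r,n)$-regular pooling graph with $l\le ar$, and assume that $r\ge r_0$ or $dl<r$. Assume that the cut points are all at least $pr-a\sqrt r$ or all at most $pr+a\sqrt r$. Then every estimator satisfies
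$$
P_b\ge e^{-C\sqrt r},\qquad 1-P_e\le\exp\big(-ne^{-C\sqrt r}\big).
$$
In particular, there is $c=c(p)>0$ such that $P_e\to1$ for any threshold tests on any regular graphs with $l<r\le c\ln^2n$.

(Proof) For $r\ge r_0$, apply Lemma 5 with $s=r-1$, $L=dl$ and a larger value of $a$. This gives $\Pr(D_i)\ge e^{-O(\sqrt r)}$.

Now let $r<r_0$ and $dl<r$. Draw $u$ uniformly from $[0,1]$, and then draw the states as i.i.d. Bernoulli$(u)$ variables. The weight of each $P\setminus\{i\}$ is then uniform on $\{0,\dots,r-1\}$. So $i$ fails to be disguised with probability at most $dl/r<1$, and $D_i$ is nonempty. As $D_i$ involves at most $lr$ coordinates, $\Pr(D_i)\ge\underline p^{\,r_0^2}$ under the original law.

In both cases apply Lemma 1, absorbing $\underline p$ and $(lr)^2$ into $C$. For $d=1$ the condition on the cut point always holds, and any $c<C^{-2}$ gives the last claim. ∎

**Theorem 2 (Lower bound: sharp exponent).** Fix $p$, $d$ and $a$. Consider regular pooling graphs with $r\to\infty$ and $l\le ar$ in which the maximum number of four-cycles through an edge is $o(r^{3/2})$. For arbitrary cut points, every estimator satisfies
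$$
P_b\ge e^{-l\beta-o(\sqrt r)},\qquad 1-P_e\le\exp\big(-ne^{-l\beta-o(\sqrt r)}\big).
$$

(Proof) The edge joining $i$ to a pool $P$ lies on $\sum_{P'}(|P\cap P'|-1)$ four-cycles, where $P'$ ranges over the other pools of $i$. So the hyperplanes describing $D_i$ satisfy the hypothesis of Lemma 4. Their probabilities sum to $l\beta$, and Lemma 1 gives the result. ∎

## IV. Direct Part Analysis

In this section we fix real numbers $z_1<\dots<z_d$ and use the cut points
$$
t_k=\lceil pr+z_k\sqrt{pqr}\,\rceil .
$$
The *median test* is the case $d=1$, $z_1=0$. With $\varphi$ the standard normal density, the local limit theorem gives
$$
\beta=\frac{\sum_k\varphi(z_k)+o(1)}{\sqrt{pqr}}\qquad(r\to\infty). \tag{9}
$$

### A. Pooling graph ensemble

We use Gallager's ensemble [16], which, unlike the socket model of [2], never places an object twice in one pool.

**Definition 3 (Ensemble and estimator).** A *layer* is obtained by ordering the objects uniformly at random and taking the first $\lfloor n/r\rfloor$ consecutive blocks of size $r$ as pools. The graph $G$ consists of $l$ independent layers. It is $(l,r,n)$-regular when $r$ divides $n$.

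A vector is *typical* if its weight is within $n^{2/3}$ of $pn$. The *typical set estimator* returns a typical vector that agrees with all test results, if there is one.

Let $\omega(\rho)$ be the probability that two jointly normal standard variables with correlation $\rho$ fall in the same one of the intervals cut out by $z_1,\dots,z_d$. Define
$$
H(\delta)=p\,h(\delta/p)+q\,h(\delta/q),\qquad
R_1=\sup_{0<\delta\le\underline p}\frac{H(\delta)}{-\log_2\omega\big(1-\delta/(pq)\big)}.
$$
This is a first-moment bound of the kind used by Gardner and Derrida [17] for the binary perceptron. It is finite, as follows by letting $r\to\infty$ in (11) below.

For the median test, $\omega(\rho)=1-\arccos(\rho)/\pi$. Concavity gives $H(\delta)\le h(2\delta)$, and the denominator is at least $\sqrt{2\delta/(pq)}/\pi$. Hence $R_1=O(p\log(1/p))$ as $p\to0$. In particular, $R_1<1$ for small $p$. Numerically, $R_1$ is about $0.66$ at $p=0.11$, where $h(p)$ is about $0.5$.

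### B. Analysis of error probability

Let $\kappa(x,x')$ be the probability that one layer gives the same results on $x$ and $x'$. Then $\Pr(F_G(x)=F_G(x'))=\kappa(x,x')^l$. We treat close and distant pairs separately. In the next two lemmas, $r$ exceeds a sufficiently large constant and $r\le\ln^3n$.

**Lemma 6.** Suppose that $r$ divides $n$, that $x$ is typical, and that $x'$ differs from $x$ in $k\le n/r^3$ positions. Then $\kappa(x,x')\le\exp\big(-k(\beta-O(1/r))\big)$.

(Proof) Reveal pools one at a time, always choosing the pool of the least differing object not yet covered. At most $kr\le n/r^2$ objects are ever revealed. At each step, the other $r-1$ members of the pool are a uniform sample from the remaining objects. Among those objects, the fraction of ones of $x$ is $p+O(r^{-2})$, and the fraction of differing objects is at most $2r^{-3}$.

The sample therefore contains at least $j$ differing objects with probability at most $(2/r^2)^j$. Its weight under $x$ is within total variation distance $O(1/r)$ of $\mathrm{Bin}(r-1,p)$. If it contains no differing object and its weight is one less than a cut point, the two results differ. So the probability that it contains no differing object and the results agree is at most some $\phi=1-\beta+O(1/r)$, with $\phi\ge1/2$.

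Put $\lambda=\phi+8/r^2$. Then
$$
\phi+\sum_{j\ge1}\Big(\frac2{r^2\lambda}\Big)^j\le\lambda .
$$
By induction on the number $k'$ of uncovered differing objects, all remaining pools agree with conditional probability at most $\lambda^{k'}$. Hence $\kappa\le\lambda^k$. ∎

**Lemma 7.** Fix $R>R_1$ and put $l=\lceil Rr\rceil$. For typical $x$, sum $\kappa(x,x')^l$ over all typical $x'$ at distance more than $n/r^3$ from $x$. This sum tends to $0$ as $n\to\infty$, uniformly in $x$ and $r$. Here $r$ need not divide $n$.

(Proof) For $0<\delta\le\underline p$, let $Q^\delta$ be the law on pairs of bits given by
$$
Q^\delta_{10}=Q^\delta_{01}=\delta,\qquad Q^\delta_{11}=p-\delta,\qquad Q^\delta_{00}=q-\delta .
$$
Let $\Gamma_r(\delta)$ be the probability that a pool of $r$ i.i.d. pairs with this law gives two different results. We first show that, for some $c>0$ and all large $r$,
$$
2^{H(\delta)/R}\,(1-\Gamma_r(\delta))\le1-cr^{-3}\qquad(r^{-3}/2\le\delta\le\underline p). \tag{10}
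$$

Suppose first that $\delta$ is below a small constant. Let $N_{10},N_{01},N_{11}$ count the pairs of each kind, and put $\Delta=N_{10}-N_{01}$ and $v=2r\delta$. We have $\mathsf E\Delta^2=v$ and $\mathsf E\Delta^4\le v+3v^2$. Hölder's inequality gives $\mathsf E|\Delta|\ge\frac12\min(v,\sqrt v)$.

By Chebyshev's inequality, the event that $N_{10}$ or $N_{01}$ is farther than $\sqrt r$ from $r\delta$ has probability at most $2\delta$. It therefore contributes at most $\sqrt{2\delta v}\le\frac14\min(v,\sqrt v)$ to $\mathsf E|\Delta|$.

Outside this event, condition on $N_{10}$ and $N_{01}$. Then $N_{11}$ is binomial, with mean $r(p-\delta)+O(\sqrt r)$ and variance of order $r$. There are $|\Delta|$ values of $N_{11}$ for which exactly one of the two weights reaches $t_1$. All of them are within $O(\sqrt r)$ of the mean, so each has probability $\Omega(1/\sqrt r)$. Thus
$$
\Gamma_r(\delta)\ge c_1\min(\delta\sqrt r,\sqrt\delta). \tag{11}
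$$
For $\delta\ge r^{-3}/2$ this is at least $c_2\delta^{5/6}$, whereas $H(\delta)=O(\delta\ln(1/\delta))$. So there is a constant $\delta_0>0$ such that the left side of (10) is at most $e^{-\delta}$ for $r^{-3}/2\le\delta\le\delta_0$.

On $[\delta_0,\underline p]$, the bivariate central limit theorem shows that $1-\Gamma_r(\delta)$ converges uniformly to the continuous function $\omega(1-\delta/(pq))$. Since $R>R_1$, the left side of (10) stays bounded away from $1$ there. This proves (10).

Now let $(x,x')$ have joint type $Q$ and distance $k$. By typicality, $Q$ is within $O(n^{-1/3})$ of $Q^\delta$ for $\delta=\min(k/(2n),\underline p)$. Let $\Gamma_Q$ be the probability of different results for $r$ i.i.d. pairs with law $Q$. Let $H_Q\le1$ be the conditional entropy of the second bit given the first. These differ from $\Gamma_r(\delta)$ and $H(\delta)$ by $O(n^{-1/4})$.

We use the standard bounds on types [18]. For given $x$, at most $2^{nH_Q}$ vectors $x'$ have joint type $Q$. Also, $n$ i.i.d. pairs with law $Q$ have type $Q$ with probability at least $(n+1)^{-4}$, and conditionally on this they are in uniformly random order. Hence
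$$
\kappa(x,x')\le(n+1)^4(1-\Gamma_Q)^{\lfloor n/r\rfloor}.
$$
Since $l\lfloor n/r\rfloor\ge R(n-r)$, the type $Q$ contributes at most
$$
(n+1)^{4l}\,2^r\big(2^{H_Q/R}(1-\Gamma_Q)\big)^{R(n-r)}\le e^{-\Omega(n/r^3)}
$$
to the sum, by (10). There are at most $(n+1)^4$ types. ∎

**Theorem 3 (Achievability).** Fix $p$, $z_1,\dots,z_d$, $R>R_1$ and $\epsilon\in(0,1)$. There is $r_0$ with the following property. Let $n\to\infty$ with $r_0\le r\le\ln^3n$, $r\mid n$ and $l=\lceil Rr\rceil$. With probability tending to $1$ over $G$ and $X$, the typical set estimator makes fewer than
$$
n\,e^{-(1-\epsilon)l\beta}
$$
errors. In particular, it recovers $X$ exactly, with probability tending to $1$, if $(1-\epsilon)l\beta\ge\ln n$.

(Proof) The vector $X$ is typical with probability tending to $1$. Fix a typical value $x$. Lemma 7 excludes typical competitors at distance more than $n/r^3$.

For a distance $k\le n/r^3$, Lemma 6 and (9) give $\kappa^l\le e^{-(1-\epsilon/2)l\beta k}$ once $r_0$ is large. Put $k_0=\lceil ne^{-(1-\epsilon)l\beta}\rceil$ and $\chi=e^{1-\epsilon l\beta/2}$. We may assume that $\chi\le1/2$. The expected number of competitors at distances between $k_0$ and $n/r^3$ is at most
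$$
\sum_{k\ge k_0}\Big(\frac{en}k\Big)^ke^{-(1-\epsilon/2)l\beta k}\le2\chi^{k_0}.
$$
If $l\beta\ge\frac12\ln n$, then $\chi\le en^{-\epsilon/4}$. Otherwise $k_0\ge\sqrt n$. In both cases the bound tends to $0$. ∎

For large fixed $r$ and $R>R_1$, Theorems 1 and 3 show that the best bit error probability of long regular graphs is $e^{-\Theta(\sqrt r)}$.

### C. Threshold for the pool size

**Corollary 1.** Fix $p$, $z_1,\dots,z_d$, $R>R_1$ and $\epsilon\in(0,1)$. Let $l=\lceil Rr\rceil$ and
$$
r^*=\frac{pq}{R^2\big(\sum_k\varphi(z_k)\big)^2}\,\ln^2n .
$$

1. If $(1+\epsilon)r^*\le r\le\ln^3n$ and $r\mid n$, there are regular graphs with at most $r$ four-cycles per edge for which $P_e\to0$.
2. If $r\to\infty$ and $r\le(1-\epsilon)r^*$, then $P_e\to1$ for all regular graphs with $o(r^{3/2})$ four-cycles per edge and all estimators.

For the median test, $r^*=2\pi pqR^{-2}\ln^2n$. With this value, the second statement holds for every choice of threshold.

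(Proof) By (9), $l\beta=(1+o(1))\sqrt{r/r^*}\,\ln n$. In the ensemble, the expected number of pairs of objects sharing three pools is $O(n^2l^3(r/n)^3)=o(1)$. If there is no such pair, each edge lies on at most $r$ four-cycles. The first statement now follows from Theorem 3, and the second from Theorem 2. Finally, every threshold test has $\beta\le(1+o(1))/\sqrt{2\pi pqr}$. ∎

## V. Generalization to Unequal Pool Sizes

We now show that Theorem 1 depends on the pools having equal size. The construction is a variant of the device in [9], where one pool is tested at a range of thresholds. Here the threshold is held fixed and the pool grows.

**Proposition 1.** Fix $p$ and $\eta>0$, and let $R$ exceed the value $R_1$ of the median test. There is a constant $C$ such that, with $r=\lceil C\ln n\rceil$, some designs achieve $P_e\to0$ with at most $Rn$ pools, all of size between $(1-\eta)r$ and $(1+\eta)r$, and the common threshold $t=\lceil pr\rceil$.

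(Proof) Choose $R'\in(R_1,R)$. Decrease $\eta$ so that $\eta<1/2$ and $R'+12\eta/(1-\eta)<R$. Take $\lceil R'r\rceil$ layers. By Lemma 7, with probability tending to $1$ they exclude all typical competitors at distance more than $n/r^3$ from $X$.

Put $r_-=\lceil(1-\eta)r\rceil$ and $r_+=\lfloor(1+\eta)r\rfloor$. Place the objects around a circle in six independent random orders. On each circle, mark $\lceil n/r_-\rceil$ starting positions with gaps at most $r_-$. From each of them, test the arcs of all lengths $r_-,\dots,r_+$. The total number of pools is at most $Rn$ for large $n$.

If $C$ is large, Hoeffding's inequality shows that, with probability tending to $1$, every shortest arc has weight less than $t$ and every longest arc has weight at least $t$. Each starting position then has an arc of weight $t-1$ and an arc of weight $t$.

Let $x'$ differ from $X$ on a set $S$. Suppose that, on some circle, an element $i\in S$ is *isolated*, meaning that no other element of $S$ is within distance $2r$. Take a starting position whose shortest arc contains $i$. Passing from $X$ to $x'$ changes the weights of all its arcs by the same amount $\pm1$, so some result changes.

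It remains to show that every $S$ of size $1\le k\le n/r^3$ has an isolated element on some circle. Place the elements of $S$ on one circle in turn. Call an element *late* if it lands within distance $2r$ of an earlier one; this has conditional probability at most $8rk/n$. Elements that are not late are more than $2r$ apart, so each late element is within distance $2r$ of at most two of them. If no element is isolated, at least $k/3$ elements are therefore late. This has probability at most $2^k(8rk/n)^{k/3}$.

The probability that some $S$ fails on all six circles is thus at most
$$
\sum_{1\le k\le n/r^3}\Big(\frac{en}k\Big)^k2^{6k}\Big(\frac{8rk}n\Big)^{2k}\le\sum_{k\ge1}\Big(\frac{2^{12}e}{r}\Big)^k\to0 .
$$
Hence the typical set estimator succeeds with probability tending to $1$. ∎

## VI. Conclusion

At rates above $R_1$, the regular pooling graphs of [2] do permit exact recovery with a single threshold test, and the necessary pool size has order $\ln^2n$ whenever there are fewer tests than objects. No arrangement of short cycles lowers this order. Unless some edge lies on $\Omega(r^{3/2})$ four-cycles, none lowers the leading constant either. A small variation in the pool sizes, on the other hand, reduces the requirement to $O(\ln n)$.

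Two questions remain open. We have not shown that the constant in Corollary 1 is optimal among graphs with very many four-cycles, for which only the order is established. Also, $R_1$ is a first-moment bound for a computationally expensive estimator, and we do not claim that it is the smallest achievable rate.
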